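# Local minimizers of a Laplacian tensor approximate the Fiedler vector: the sharp ratio and limits for other methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fiedler vector of a connected $k$-uniform hypergraph, with $k\ge4$ even, minimizes the form of the compact Laplacian tensor on the unit sphere. We prove that the value of every local minimizer is at most $(k-1)^{k/2}$ times the global minimum, whatever the size and weights of the hypergraph, and that this factor is sharp. A Householder algorithm reaches and certifies this factor, up to $(1+\epsilon)^k$, in polynomially many iterations. We then bound what other methods can gain. For fixed $k$, the worst-case ratio of the Lasserre relaxation is exactly $(k-1)!!$ at every fixed order $r\ge k/2$, and the gap persists up to order $(\ln n)^c$ on $n$ vertices, for an absolute $c>0$. Under the Small-Set Expansion Hypothesis, approximation within $4^{-k}(k-1)!!$ is NP-hard for every even $k\ge44$. Under that hypothesis and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio for the $k$th root of the algebraic connectivity therefore has order $\sqrt k$, and every local minimizer attains this order.

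**Keywords** Laplacian tensor · Fiedler vector · Householder transform · Local minimizer · Lasserre hierarchy · Hardness of approximation

## 1 Introduction

When similarity is a property of groups of objects, a clustering problem becomes a partitioning problem on a hypergraph. Tensor-based spectral methods replace the Laplacian matrix of a graph by a Laplacian tensor. This preserves the multiway information, but it turns a matrix eigenvalue problem into a nonconvex polynomial optimization problem.

Hu and Qi [12] introduced a Laplacian tensor and an algebraic connectivity for even-uniform hypergraphs. Chen et al. [4] defined the normalized and compact Laplacian tensors used here, and partitioned a hypergraph by the resulting Fiedler vector. They computed it by a trust region method with random restarts, whose success probability depends on the hypergraph. Chang et al. [3] developed a first-order method for large hypergraph tensors. Zhang et al. [22] combined the Householder transform with modified conjugate gradient directions and proved that every accumulation point is a Z-eigenvector. Their partitions are good in experiments. However, stationarity does not relate the computed eigenvalue to the smallest one, which is the quantity sought.

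A second approach is the semidefinite hierarchy of Lasserre [14], applied to tensors by Nie and Wang [19] and by Cui et al. [5]. For general tensors, eigenvalue problems are NP-hard [11]. For minimizing an arbitrary sum of $k$th powers of linear forms on the sphere, Deshpande et al. [6] obtained the ratio $(k-1)!!$ by convex relaxation, and Guruswami et al. [10] proved that improving it is NP-hard. That lower bound does not cover Laplacian tensors, whose linear forms are only deviations from the mean of an edge. Global guarantees for local optima are known for low-rank semidefinite programs [17] and for tensor decomposition with random or well-conditioned components [8,13]. We know of none for the Fiedler vector of an arbitrary hypergraph.

In this paper, we determine how far a local method can be from the algebraic connectivity, and we show that other methods cannot do much better. For even $k\ge4$, the worst-case ratios are as follows.

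| Method | Worst-case ratio | For $k=4$ |
|---|---|---|
| Any local minimizer (Theorem 1) | exactly $(k-1)^{k/2}$ | $9$ |
| Lasserre relaxation of any fixed order $r\ge k/2$ (Theorem 4) | exactly $(k-1)!!$ | $3$ |
| Any polynomial-time algorithm, assuming the Small-Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$ (Theorem 5) | at least $4^{-k}(k-1)!!$ | no claim |

The objective has degree $k$, so its $k$th root is the natural scale. On that scale the three entries differ by a factor of at most $4\sqrt e<7$. The last entry is nontrivial for $k\ge44$.

The upper bound for local minimizers is short, and it reflects the classical 2-uniform smoothness of $\ell_k$ [2]. Most of the work is in the lower bounds. The upper bound in Theorem 4 is the Gaussian rounding of [6]. Its lower bound transfers a theorem of Ghosh et al. [9] to Laplacian tensors. The reduction for Theorem 5 uses the symmetrization and label-erasing devices of Raghavendra et al. [21] in a new gadget. Related graph problems are vertex expansion [16] and the spread constant [7,18].

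Section 2 fixes notation and shows how to realize a weighted graph as a hypergraph. Section 3 treats local minimizers and presents the algorithm, which is analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Some preliminaries

Throughout, $k\ge4$ is even, and $G=(V,E,\mathbf w)$ is a connected $k$-uniform hypergraph with $n$ vertices, $m$ edges, positive weights $w_e$ and degrees $d_i=\sum_{e\ni i}w_e$. The Euclidean norm is $\|\cdot\|$. For a random variable, $\|\cdot\|_p$ is the $L_p$ norm. We put
$$\gamma=\big((k-1)!!\big)^{1/k},$$
which is the $L_k$ norm of a standard Gaussian. Stirling's formula gives $\sqrt{k/e}\le\gamma\le\sqrt k$.

The normalized Laplacian tensor of [4] is defined by
$$\widetilde{\mathcal L}\mathbf x^k=\tau\sum_{e\in E}w_e\sum_{i\in e}\Big(\frac{x_i}{d_i^{1/k}}-\frac1k\sum_{j\in e}\frac{x_j}{d_j^{1/k}}\Big)^k,\qquad \tau=\frac{k^k}{(k-1)^k+k-1}.$$
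Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of the orthogonal complement of $[d_i^{1/k}]$. The compact Laplacian tensor satisfies $\mathcal L_C\mathbf y^k=\widetilde{\mathcal L}(Q\mathbf y)^k$. By [4, Theorem 3.1], the algebraic connectivity is
$$\lambda_1(G)=\min_{\|\mathbf y\|=1}f(\mathbf y),\qquad f(\mathbf y)=\frac{\mathcal L_C\mathbf y^k}{\|\mathbf y\|^k},\tag{1}$$
and $Q\mathbf y^*$ is a Fiedler vector for every minimizer $\mathbf y^*$. With $N=km$, we can write
$$\mathcal L_C\mathbf y^k=\sum_{i=1}^N(\mathbf a_i^T\mathbf y)^k=\|A\mathbf y\|_k^k,$$
where $A$ has rows $\mathbf a_i^T$. Since $G$ is connected, $A$ is injective and $\lambda_1(G)>0$.

All our examples come from one construction. Let $\Gamma=(U,\mu,\omega)$ be a finite connected graph with edge weights $\omega_{uv}>0$ and a positive probability measure $\mu$ on $U$. For $F:U\to\mathbb R$, put
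$$\mathcal E(F)=\sum_{\{u,v\}}\omega_{uv}\big(F(u)-F(v)\big)^k,\qquad \Lambda(\Gamma)=\min_{F\text{ nonconstant}}\frac{\mathcal E(F)}{(\operatorname{Var}_\mu F)^{k/2}}.$$
We often specify $\mathcal E$ as a positive combination of terms $\mathbb E(F(u)-F(u'))^k$ for random pairs $(u,u')$. Such a combination has the above form.

For large $T$, define a hypergraph $G_T$ as follows. Replace each $u\in U$ by a block $B_u$ of $k$ vertices, split into halves $B_u^1$ and $B_u^2$. For each edge $\{u,v\}$, include the two edges $B_u^s\cup B_v^s$, $s=1,2$, with weight $2^{k-1}\omega_{uv}$. Also include $B_u$ as an edge of weight
$$W_u=(T\mu_u)^{k/2}-2^{k-1}\sum_v\omega_{uv}>0.$$
Every vertex of $B_u$ then has degree $(T\mu_u)^{k/2}$. Put $C_T=\tau k(kT)^{-k/2}$ and $W=\min_uW_u$.

**Lemma 1** *The hypergraphs $G_T$ have the following properties.*

*(i) There is a linear map $F\mapsto\mathbf y_F$ on mean-zero functions with $\|\mathbf y_F\|^2=\operatorname{Var}_\mu F$ and $\mathcal L_C\mathbf y_F^k=C_T\mathcal E(F)$.*

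*(ii) For $0<\epsilon<1$,*
$$\min\{(1-\epsilon)^{k/2}\Lambda(\Gamma),\ \epsilon^{k/2}W\}\le\lambda_1(G_T)/C_T\le\Lambda(\Gamma).$$

*(iii) Suppose that $F^\circ$ is a strict local minimizer of $\mathcal E$ among functions of mean $0$ and variance $1$. Then, for large $T$, problem (1) for $G_T$ has a local minimizer $\mathbf y_T$, and $f(\mathbf y_T)/C_T\to\mathcal E(F^\circ)$ as $T\to\infty$.*

*Proof* Substitute $x_i=d_i^{1/k}z_i/\sqrt{kT}$. Let $F(u)$, $s_u^2$ and $m_u$ be the mean, the variance and the $k$th central moment of $z$ on $B_u$. The constraints on $\mathbf x=Q\mathbf y$ become
$$\mathbb E_\mu F=0,\qquad \operatorname{Var}_\mu F+\sigma^2=1,\qquad\text{where }\sigma^2=\sum_u\mu_us_u^2.$$
The objective becomes $C_T\Phi_T(z)$, where $\Phi_T(z)=\overline{\mathcal E}(z)+\sum_uW_um_u$. Here $\overline{\mathcal E}$ collects the edges between blocks. Neither $\overline{\mathcal E}$ nor the feasible set depends on $T$.

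If $z$ is constant on blocks, then $\Phi_T(z)=\overline{\mathcal E}(z)=\mathcal E(F)$. This proves (i) and the upper bound in (ii).

For general $z$, apply Jensen's inequality within each half block and then over $s=1,2$. This gives $\overline{\mathcal E}(z)\ge\mathcal E(F)$. Since $m_u\ge s_u^k$,
$$\Phi_T(z)\ge(1-\sigma^2)^{k/2}\Lambda(\Gamma)+W\sigma^k.$$
The cases $\sigma^2\le\epsilon$ and $\sigma^2>\epsilon$ give the lower bound in (ii).

For (iii), let $z^\circ$ be the block-constant vector of $F^\circ$. Choose a compact neighborhood of $z^\circ$ in the feasible set, in which $z^\circ$ is the unique block-constant minimizer. Let $z_T$ minimize $\Phi_T$ on this neighborhood. Then $\Phi_T(z_T)\le\mathcal E(F^\circ)$ and $W\to\infty$. Hence every limit point of $z_T$ is block-constant with energy at most $\mathcal E(F^\circ)$, so $z_T\to z^\circ$. Thus $z_T$ is eventually interior, and $\overline{\mathcal E}(z_T)\le\Phi_T(z_T)\le\mathcal E(F^\circ)$ gives the limit. □

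## 3 Local minimizers and a constraint preserving algorithm

Let $\mathbf g=\nabla f$. A unit vector $\mathbf y$ is *second-order stationary* if $\mathbf g(\mathbf y)=\mathbf 0$ and $\nabla^2f(\mathbf y)$ is positive semidefinite on $\mathbf y^\perp$. Every local minimizer of (1) has this property.

**Theorem 1** *Every second-order stationary point $\mathbf y$ of (1) satisfies*
$$f(\mathbf y)\le(k-1)^{k/2}\lambda_1(G).\tag{2}$$
*No smaller constant is valid, even for local minimizers on hypergraphs with $3k$ vertices.*

*Proof* Put $\lambda=f(\mathbf y)$ and $M=\sum_i(\mathbf a_i^T\mathbf y)^{k-2}\mathbf a_i\mathbf a_i^T$. Stationarity means $M\mathbf y=\lambda\mathbf y$. For a unit vector $\mathbf v\perp\mathbf y$,
$$f(\mathbf y+\alpha\mathbf v)=\lambda+\frac k2\alpha^2\big((k-1)\mathbf v^TM\mathbf v-\lambda\big)+O(\alpha^3).$$
So all eigenvalues of $M$ on the invariant subspace $\mathbf y^\perp$ are at least $\lambda/(k-1)$. The remaining eigenvalue is $\lambda$. For a global minimizer $\mathbf y^*$, Hölder's inequality now gives
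$$\frac{\lambda}{k-1}\le\sum_i(\mathbf a_i^T\mathbf y)^{k-2}(\mathbf a_i^T\mathbf y^*)^2\le\lambda^{1-2/k}\lambda_1(G)^{2/k},$$
which is (2).

For sharpness, take a path on three vertices with unit edge weights and masses $(\beta,1-2\beta,\beta)$. Let $p$ and $q$ be the values of $F$ at the two ends minus its value at the center. Then $\mathcal E=p^k+q^k$ and $\operatorname{Var}F=\beta(p^2+q^2)-\beta^2(p+q)^2$. At $(p,q)=(1+s,1-s)$, the quotient is
$$\frac{2+k(k-1)s^2+O(s^4)}{\big(2\beta(1-2\beta+s^2)\big)^{k/2}}.$$
It has a strict local minimum at $s=0$ whenever $1-2\beta>1/(k-1)$. This local minimum is $(1-2\beta)^{-k/2}$ times the value at $(p,q)=(1,-1)$. Apply Lemma 1 (ii) and (iii), and let $1-2\beta$ decrease to $1/(k-1)$. □

When a good partition is well separated from its competitors, the theorem also locates every local minimizer.

**Corollary 1** *Let $\mathbf y^\circ$ be a unit vector and $\lambda_\perp=\min\{f(\mathbf v):\mathbf 0\neq\mathbf v\perp\mathbf y^\circ\}$. The angle $\vartheta$ between $\mathbf y^\circ$ and any second-order stationary point $\mathbf y$ satisfies*
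$$\sin\vartheta\le\big(1+\sqrt{k-1}\big)\big(f(\mathbf y^\circ)/\lambda_\perp\big)^{1/k}.$$
*If $Q\mathbf y^\circ$ has entries $\pm n^{-1/2}$, then the signs of $Q\mathbf y$ recover this partition, up to exchanging its sides, with at most $n\sin^2\vartheta$ errors.*

*Proof* The vector $\mathbf y-(\cos\vartheta)\mathbf y^\circ$ is orthogonal to $\mathbf y^\circ$ and has length $\sin\vartheta$. Therefore
$$\lambda_\perp^{1/k}\sin\vartheta\le\|A\mathbf y\|_k+\|A\mathbf y^\circ\|_k.$$
Now use (2) and $\lambda_1(G)\le f(\mathbf y^\circ)$. Each wrong sign contributes at least $1/n$ to $\|Q\mathbf y^\circ-(\cos\vartheta)Q\mathbf y\|^2=\sin^2\vartheta$. □

We next make the proof of Theorem 1 into an algorithm. The update of [22] is
$$\mathbf y_{c+1}=-\Big(I-\frac{2\mathbf u\mathbf u^T}{\mathbf u^T\mathbf u}\Big)\mathbf y_c,\tag{3}$$
with $\mathbf u=\mathbf y_c+\alpha\mathbf p_c$ for a search direction $\mathbf p_c$. Any unit vector $\mathbf z\ne-\mathbf y_c$ is reached by taking $\mathbf u=\mathbf y_c+\mathbf z$.

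For $0<\epsilon\le1$, put $\kappa=\epsilon N^{2/k-1}$ and
$$M_\epsilon(\mathbf y)=\sum_i(b_i^{k-2}+\kappa)\,\mathbf a_i\mathbf a_i^T,\qquad \mathbf b=A\mathbf y/\|A\mathbf y\|_k.$$
Hölder's inequality gives $\mathbf v^TM_\epsilon(\mathbf y)\mathbf v\le(1+\epsilon)\|A\mathbf v\|_k^2$ for all $\mathbf v$. Hence the smallest eigenvalue $\theta$ of this matrix certifies
$$\lambda_1(G)\ge\big(\theta/(1+\epsilon)\big)^{k/2}.\tag{4}$$

**Algorithm 1** Constraint preserving algorithm with a certificate.

- **Step 0.** Choose $\epsilon\in(0,1]$ and put $\alpha=(\epsilon^3/(k^3N))^{1/2}$. Let $\mathbf y_1$ be a unit eigenvector for the smallest eigenvalue of $A^TA$. Set $c=1$.
- **Step 1.** Optionally replace $\mathbf y_c$ by a unit vector with no larger value of $f$, for example by taking conjugate gradient steps of [22].
- **Step 2.** Compute the smallest eigenvalue $\theta_c$ of $M_\epsilon(\mathbf y_c)$ and a unit eigenvector $\mathbf v_c$. If $f(\mathbf y_c)^{2/k}\le(1+\epsilon)(k-1)\theta_c$, stop.
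- **Step 3.** Of the two vectors $\mathbf y_c\pm\alpha\mathbf v_c$, normalize one with the smaller value of $f$, and call it $\mathbf z$. Apply (3) with $\mathbf u=\mathbf y_c+\mathbf z$, increase $c$ by one, and go to Step 1.

## 4 Convergence analysis

We first consider the unmodified Householder gradient iteration with a fixed step.

**Theorem 2** *For each $G$ there is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0)$, and iterate (3) with $\mathbf u=\mathbf y_c-\alpha\mathbf g(\mathbf y_c)$. For almost every initial point on the sphere, the iterates converge to a Z-eigenvector satisfying (2).*

*Proof* Since $\mathbf y^T\mathbf g(\mathbf y)=0$, the iteration map is
$$\Psi(\mathbf y)=\frac{(1-\alpha^2\|\mathbf g\|^2)\mathbf y-2\alpha\mathbf g}{1+\alpha^2\|\mathbf g\|^2}.$$
It satisfies $\|\Psi(\mathbf y)-\mathbf y\|\le2\alpha\|\mathbf g\|$. By compactness and Taylor's formula, for small $\alpha$ it is a local diffeomorphism of the sphere and $f(\Psi(\mathbf y))\le f(\mathbf y)-\alpha\|\mathbf g\|^2$. Thus $\mathbf g(\mathbf y_c)\to\mathbf 0$ and
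$$f(\mathbf y_c)-f(\mathbf y_{c+1})\ge\tfrac12\|\mathbf g(\mathbf y_c)\|\,\|\mathbf y_{c+1}-\mathbf y_c\|.$$
A bounded sequence that satisfies this inequality for a real analytic function, and does not move at steps where the value is unchanged, converges [1]. This applies here, because on the sphere $f$ has the same value and gradient as the polynomial $\mathcal L_C\mathbf y^k\,(1-\frac k2(\|\mathbf y\|^2-1))$.

At a stationary point, $D\Psi=I-2\alpha\nabla^2f$ on the tangent space. If the point is not second-order stationary, this matrix has an eigenvalue greater than $1$. For a $C^1$ map of a manifold with everywhere invertible derivative, the initial points converging to such fixed points form a null set [15]. Theorem 1 completes the proof. □

Algorithm 1 admits a bound that holds in every run and does not involve the weights.

**Theorem 3** *Algorithm 1 executes Step 3 at most $3k^3\epsilon^{-4}N\ln N$ times. Its output satisfies*
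$$f(\mathbf y_c)\le(1+\epsilon)^k(k-1)^{k/2}\lambda_1(G).$$

*Proof* The bound on the output follows from the stopping rule and (4).

Suppose that the algorithm does not stop at $\mathbf y=\mathbf y_c$. Write $\mathbf v=\mathbf v_c$ and $\mathbf h=A\mathbf v/\|A\mathbf y\|_k$. Then
$$\sum_i(b_i^{k-2}+\kappa)h_i^2<\frac1{(1+\epsilon)(k-1)}<1.$$
In particular, $\sum_ih_i^k\le\kappa^{-k/2}$. For even $j$ with $4\le j\le k$, Hölder's inequality gives
$$\sum_ib_i^{k-j}h_i^j\le\Big(\sum_ib_i^{k-2}h_i^2\Big)^{\frac{k-j}{k-2}}\Big(\sum_ih_i^k\Big)^{\frac{j-2}{k-2}}\le(N/\epsilon^2)^{(j-2)/2}.$$
Since $\alpha^2N/\epsilon^2=\epsilon/k^3$, averaging over the two signs yields
$$\frac12\sum_\pm\|\mathbf b\pm\alpha\mathbf h\|_k^k\le1+\frac{k\alpha^2}{2(1+\epsilon)}+\alpha^2\sum_{j\ge4\text{ even}}\frac{k^j}{j!}\Big(\frac\epsilon{k^3}\Big)^{\frac{j-2}2}\le1+\frac{k\alpha^2}2-\frac{k\epsilon\alpha^2}5.$$
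In the last step we bounded the series by $k\epsilon/20$. By convexity, $\frac12\sum_\pm\|\mathbf y\pm\alpha\mathbf v\|^k\ge1+k\alpha^2/2$. Consequently
$$f(\mathbf y_{c+1})\le\Big(1-\frac{k\epsilon\alpha^2}6\Big)f(\mathbf y_c)=\Big(1-\frac{\epsilon^4}{6k^2N}\Big)f(\mathbf y_c).$$
Finally, $\|A\mathbf y_1\|_k\le\|A\mathbf y_1\|\le\|A\mathbf y^*\|\le\sqrt N\|A\mathbf y^*\|_k$, so $f(\mathbf y_1)\le N^{k/2}\lambda_1(G)$. Since $f\ge\lambda_1(G)$, the stated count follows. □

## 5 Lower bounds for semidefinite relaxations and polynomial-time algorithms

### 5.1 The Lasserre hierarchy

A *pseudo-expectation of degree $2r$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2r$ with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}p^2\ge0$ whenever $\deg p\le r$. It *satisfies* an equation $h=0$ if $\widetilde{\mathbb E}[hp]=0$ whenever $\deg(hp)\le2r$. For $r\ge k/2$, the Lasserre relaxation of (1) of order $r$ has the value
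$$\ell_r(G)=\inf\big\{\widetilde{\mathbb E}[\mathcal L_C\mathbf y^k]:\ \widetilde{\mathbb E}\text{ has degree }2r\text{ and satisfies }\|\mathbf y\|^2=1\big\}.$$

The next lemma supplies linear forms on which this hierarchy fails.

**Lemma 2** *There is an absolute $c_0>0$ with the following property. For fixed $k$, fixed $\epsilon\in(0,1)$ and all large $q$, there are $\mathbf b_1,\dots,\mathbf b_M\in\mathbb R^q$ of norm at most $2\sqrt q$ such that:*

*(i) $M^{-1}\sum_j(\mathbf b_j^T\mathbf v)^k\ge(1-\epsilon)^k\gamma^k\|\mathbf v\|^k$ for all $\mathbf v\in\mathbb R^q$;*

*(ii) some pseudo-expectation of degree at least $q^{c_0}$ satisfies all the equations $v_i^2=1/q$ and $(\mathbf b_j^T\mathbf v)^2=1$.*

*Proof* Take $M=\lfloor q^{5/4}\rfloor$ independent standard Gaussian vectors. The norm bound holds with probability tending to $1$. So does (ii), by [9, Theorem 1.4]. That theorem provides an absolute $c>0$ and, with probability tending to $1$, such a pseudo-expectation of degree $q^{c\eta}$ whenever $\eta>0$ is fixed and $M\le q^{3/2-\eta}$.

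For (i), choose $B$ such that the Gaussian mean of $\psi(t)=\min(|t|,B)^k$ exceeds $(1-\epsilon/2)^k\gamma^k$. The unit sphere has a $q^{-1}$-net of size at most $(3q)^q=e^{o(M)}$. By Hoeffding's inequality, with probability tending to $1$, the average of $\psi(\mathbf b_j^T\mathbf v)$ is within $o(1)$ of its mean throughout the net. Moving $\mathbf v$ by $q^{-1}$ changes each term by $O(q^{-1/2})$. □

**Theorem 4** *For every $G$ and $r\ge k/2$,*
$$\ell_r(G)\le\lambda_1(G)\le(k-1)!!\,\ell_r(G).$$
*There is an absolute $c>0$ such that, for every fixed $k$ and $\epsilon>0$, there are connected $k$-uniform hypergraphs with arbitrarily large $n$ for which*
$$\lambda_1(G)\ge\big((k-1)!!-\epsilon\big)\,\ell_r(G)\qquad\text{for all }k/2\le r\le(\ln n)^c.$$

*Proof* Evaluation at $\mathbf y^*$ shows $\ell_r\le\lambda_1$. For a feasible $\widetilde{\mathbb E}$, the matrix $\Sigma=\widetilde{\mathbb E}[\mathbf y\mathbf y^T]$ is positive semidefinite with trace $1$. For $s\ge0$, the univariate polynomial $t^k-s^{k/2}-\frac k2s^{k/2-1}(t^2-s)$ is nonnegative, and hence a sum of squares. Thus $\widetilde{\mathbb E}(\mathbf a_i^T\mathbf y)^k\ge(\mathbf a_i^T\Sigma\mathbf a_i)^{k/2}$. For $\boldsymbol\xi\sim N(0,\Sigma)$ we obtain
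$$\lambda_1\le\lambda_1\mathbb E\|\boldsymbol\xi\|^k\le\mathbb E\,\mathcal L_C\boldsymbol\xi^k=\gamma^k\sum_i(\mathbf a_i^T\Sigma\mathbf a_i)^{k/2}\le\gamma^k\,\widetilde{\mathbb E}[\mathcal L_C\mathbf y^k].$$

For the lower bound, fix small $\epsilon,t>0$, take the vectors of Lemma 2, and let $q\to\infty$. Put $s=q^{-2}$ and $\rho=\sqrt{1-t^2}$. Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^q$, and let $\mathbf b$ be an independent uniform choice among the $\mathbf b_j$. For $F:\mathbb R^q\to\mathbb R$, define
$$\begin{aligned}\mathcal E_0(F)={}&s^{-k}\,\mathbb E\big(F(X+s\mathbf b)-F(X)\big)^k+t^{-k/2}\,\mathbb E\big(F(\rho X+tY)-F(X)\big)^k\\&+t^{k/2}\,\mathbb E\big(F(X)-F(Y)\big)^k.\end{aligned}$$

*Every function has large energy.* Let $F$ be bounded and measurable, with Gaussian mean $0$ and variance $1$, and suppose $\mathcal E_0(F)\le\gamma^k$. Put $\bar F(\mathbf x)=\mathbb E F(\rho\mathbf x+tY)$. By Jensen's inequality, the last two terms of $\mathcal E_0$ give
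$$\|\bar F-F\|_2\le\gamma\sqrt t,\qquad\|F\|_k\le\gamma/\sqrt t.$$
With $\mathbf h=s\mathbf b/t$, the Gaussian change of measure gives
$$\bar F\Big(\mathbf x+\frac{s\mathbf b}\rho\Big)-\bar F(\mathbf x)-\frac s\rho\mathbf b^T\nabla\bar F(\mathbf x)=\mathbb E_Y\Big[F(\rho\mathbf x+tY)\big(e^{\mathbf h^TY-\|\mathbf h\|^2/2}-1-\mathbf h^TY\big)\Big].$$
The last factor has $L_2$ norm $(e^{\|\mathbf h\|^2}-1-\|\mathbf h\|^2)^{1/2}\le\|\mathbf h\|^2$. So at $\mathbf x=X$ the left side has $L_k$ norm at most $4qs^2t^{-2}\|F\|_k=o(s)$.

Also, $\bar F(X+s\mathbf b/\rho)-\bar F(X)$ is the average over $Y$ of $F(\rho X+tY+s\mathbf b)-F(\rho X+tY)$, and $\rho X+tY$ is standard Gaussian. Jensen's inequality, Lemma 2 (i) and the Gaussian Poincaré inequality now give
$$\begin{aligned}\mathcal E_0(F)^{1/k}&\ge\|\mathbf b^T\nabla\bar F(X)\|_k-o(1)\\&\ge(1-\epsilon)\gamma\,(\operatorname{Var}\bar F)^{1/2}-o(1)\ge(1-\epsilon)\gamma(1-\gamma\sqrt t)-o(1).\end{aligned}\tag{5}$$
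The final bound also holds if $\mathcal E_0(F)>\gamma^k$.

*A finite graph.* Put $J=q^{2k}$, and let $\pi$ round each coordinate to the nearest point of $J^{-1}\mathbb Z\cap[-J,J]$. Let $U$ be the image of $\pi$, let $\mu$ be the law of $\pi(X)$, and put $\mathcal E(F)=\mathcal E_0(F\circ\pi)$. This defines a connected weighted graph $\Gamma$ with $\ln|U|=O_k(q\ln q)$. The final bound in (5) is a lower bound for $\Lambda(\Gamma)^{1/k}$.

*The relaxation has small value.* Let $\widetilde{\mathbb E}$ be given by Lemma 2 (ii). For the linear function $\mathbf x\mapsto\mathbf v^T\mathbf x$, the first term of $\mathcal E_0$ has pseudo-expectation $1$. Each of the other two is a multiple of $\|\mathbf v\|^k$ with coefficient at most $\gamma^k(2t)^{k/2}$.

Rounding changes the total by $o(1)$. To see this, note that each term has the form $\mathbb E(\mathbf v^T\boldsymbol\xi)^k$ for a random vector $\boldsymbol\xi$ whose length is $O(\sqrt q)$ in $L_k$. Rounding changes $\boldsymbol\xi$ by $O(q^{5/2}/J)$ in $L_k$. By the Cauchy–Schwarz inequality, every entry of $\widetilde{\mathbb E}[\mathbf v^{\otimes k}]$ is at most $q^{-k/2}$ in absolute value, so this tensor has Frobenius norm at most $1$. The change is therefore $O(q^{2+k/2}/J)=o(1)$.

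Define $F_{\mathbf v}(\mathbf u)=\mathbf v^T\mathbf u/\sigma_J$ on $U$, where $\sigma_J^2\to1$ is the variance of one coordinate of $\pi(X)$. Then $F_{\mathbf v}$ has mean $0$ and variance $\|\mathbf v\|^2$, and
$$\widetilde{\mathbb E}\,\mathcal E(F_{\mathbf v})\le1+2\gamma^k(2t)^{k/2}+o(1).$$
By Lemma 1 (i), the linear substitution $\mathbf y=\mathbf y_{F_{\mathbf v}}$ gives a feasible pseudo-expectation for $G_T$ of value $C_T\widetilde{\mathbb E}\,\mathcal E(F_{\mathbf v})$. Since $n=k|U|$, its degree is at least $2(\ln n)^{c_0/2}$ for large $q$. Choose $\epsilon$ and $t$ small, then $q$ large, and then $T$ large. Lemma 1 (ii) and (5) make $\lambda_1/\ell_r$ as close to $\gamma^k$ as required. □

**Remark 1** Theorem 4 concerns the hierarchy for (1) with the sphere constraint alone. It makes no claim about relaxations that add the eigenvector equations, such as those of [5].

### 5.2 Polynomial-time algorithms

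Let $P$ be a rational symmetric stochastic matrix on a finite set $V_0$. Measures and inner products on $V_0$ refer to the uniform probability distribution.

**Small-Set Expansion Hypothesis** ([20,21]) For every $\eta>0$ there is $\delta\in(0,1/2]$ such that, given $P$ with $\delta|V_0|$ an integer, it is NP-hard to distinguish the following cases.

- YES: some set $S$ of measure $\delta$ has $\langle1_S,P1_S\rangle\ge(1-\eta)\delta$.
- NO: every set $S$ of measure $\delta$ has $\langle1_S,P1_S\rangle\le\eta\delta$.

We may assume $\delta|V_0|\ge2$. A random set of measure $\delta$ then has $\mathbb E\langle1_S,P1_S\rangle\ge\delta^2/2$. So NO instances exist only if $\delta\le2\eta$, and we assume this too.

**Lemma 3** *For all $B,C,\xi>0$, the following holds when $\eta$ is sufficiently small. In a NO instance, every $w:V_0\to[-2B,2B]$ with $\mathbb Ew^2\le C\delta$ satisfies $\mathbb E(Pw)^4\le\xi\delta$.*

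*Proof* Choose $\theta>0$ with $4\theta^2C\le\xi/2$, and put $K=C/\theta^2$. The sets $S_1=\{|Pw|>2\theta\}$ and $S_2=\{|w|>\theta\}$ have measure at most $K\delta$. Split each into at most $3K+1$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, so
$$\langle1_{S_1},P1_{S_2}\rangle\le(3K+1)^2\eta\delta.$$
On $S_1$ we have $P1_{S_2}>\theta/(2B)$. Therefore
$$\mathbb E(Pw)^4\le4\theta^2C\delta+(2B)^5\theta^{-1}(3K+1)^2\eta\delta,$$
which is at most $\xi\delta$ for small $\eta$. □

**Theorem 5** *Assume the Small-Set Expansion Hypothesis. For every fixed even $k\ge44$, it is NP-hard to approximate $\lambda_1(G)$ within the factor $4^{-k}(k-1)!!$. This holds for connected $k$-uniform hypergraphs with rational weights and equal degrees.*

*Proof* We construct a weighted graph $\Gamma$ such that
$$\Lambda(\Gamma)\le2.85^k\ \text{ in the YES case},\qquad\Lambda(\Gamma)\ge(3\gamma/4)^k\ \text{ in the NO case}.\tag{6}$$

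*Parameters.* Choose $B$ with $(10\gamma)^kB^{2-k}\le10^{-4}$. Let $L$ be a large multiple of $4$, and put $\beta=L^{-3k}$. Choose $\eta\le\beta$ by Lemma 3 with $C=LB^2/\beta$ and $\xi=L^{-6}/2$. Take $\delta$ from the hypothesis, and put $R=\lfloor2/\delta\rfloor$. Below, $o(1)$ refers to $L\to\infty$ for fixed $k$, uniformly in $R$ and $P$. In the end $L$ is fixed, so all these parameters are constants.

*The graph.* On the cycle $\mathbb Z_L$, let $h(x)=\max\{0,1-4\operatorname{dist}(x,0)/L\}$. Call $x$ *active* if $h(x)>0$. Fewer than half of the positions are active. Let $\Omega=V_0\times\mathbb Z_L$ and $U=\Omega^R$, with uniform measure $\mu$. Write $u=(a,x)$, where $a\in V_0^R$ lists the labels and $x\in\mathbb Z_L^R$ the positions. We use two random moves, both of which preserve $\mu$.

1. Replace $x$ by $x+\zeta$, where each $\zeta_j$ is the average of two random signs and all the signs are independent. Write $\Delta F=F(a,x+\zeta)-F(a,x)$.
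2. Treat the coordinates independently as follows. With probability $\beta$, resample $(a_j,x_j)$ uniformly from $\Omega$. Otherwise keep $x_j$, and move $a_j$ by one step of $P$ if $x_j$ is active, or resample $a_j$ uniformly if it is not. Finally, permute the coordinates uniformly at random. Call the result $u'$.

With $u''$ an independent uniform point, define
$$\mathcal E(F)=(L/4)^k\,\mathbb E(\Delta F)^k+L^{2k}\,\mathbb E\big(F(u')-F(u)\big)^k+10^{-k}\,\mathbb E\big(F(u'')-F(u)\big)^k.$$
The last term makes $\Gamma$ connected.

*The YES case.* Take
$$F(a,x)=\max_j1_S(a_j)h(x_j).$$
Since $|\Delta F|\le4/L$, the first term of $\mathcal E(F)$ is at most $1$. In the second move, each number $1_S(a_j)h(x_j)$ changes with probability at most $2\delta(\eta+\beta)$ before the permutation. So the second term is at most $8\beta L^{2k}=o(1)$. The third is at most $10^{-k}$.

As $L\to\infty$ we have $\delta\to0$ and $R\delta\to2$. Hence $\Pr(F\le1-s)\to e^{-s}$ for $0<s\le1$, and
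$$\operatorname{Var}F\to1-2e^{-1}-e^{-2}>1/8.$$
For large $L$, this gives $\Lambda(\Gamma)\le1.01\cdot8^{k/2}\le2.85^k$.

*The NO case.* Suppose that $F$ has mean $0$, variance $1$ and $\mathcal E(F)\le(3\gamma/4)^k$. We reach a contradiction in five steps.

**Step 1: truncation and averaging.** The third term of $\mathcal E$ gives $\|F\|_k\le10\gamma$. Let $F_1$ be the truncation of $F$ to $[-B,B]$. Then $\|F-F_1\|_2\le0.01$, and truncation increases no difference.

Put $F_2(u)=\mathbb E[F_1(u')\mid u]$. The second term of $\mathcal E$ gives $\|F_2-F_1\|_k\le\gamma L^{-2}$. Hence
$$\|F_2\|_2\le1,\qquad(\operatorname{Var}F_2)^{1/2}\ge0.99-o(1),\qquad\|\Delta F_2\|_k\le(3+o(1))\gamma/L.\tag{7}$$

**Step 2: the positions carry half of the variance.** Let $\mathcal F$ be the information consisting of $x$ and the labels at active positions. The function $F_2$ is $\mathcal F$-measurable.

Take an orthonormal basis of $L_2(V_0)$ containing the constant $1$, and form the product basis of $L_2(V_0^R)$. Conditioning a basis function on $\mathcal F$ multiplies it by the indicator that all coordinates on which it depends are active. The resulting functions are orthogonal. Apart from the constant, they have squared norm at most $1/2$.

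Thus $H=\mathbb E[F_2\mid a]-\mathbb EF_2$ satisfies $\|\mathbb E[H\mid\mathcal F]\|_2\le\|H\|_2/\sqrt2$, and
$$\|H\|_2^2=\mathbb E\big[\mathbb E[H\mid\mathcal F]\,(F_2-\mathbb EF_2)\big]\le\|H\|_2\,(\tfrac12\operatorname{Var}F_2)^{1/2}.$$
It follows that
$$\mathbb E_a\operatorname{Var}_xF_2\ge\tfrac12\operatorname{Var}F_2.\tag{8}$$

**Step 3: no coordinate has a large effect.** Let $F_1^{\rm sym}$ be the average of $F_1$ over all permutations of the coordinates. Fix coordinates $2,\dots,R$ of $u$. Let $\phi(z)$, for $z\in\Omega$, be the expectation of $F_1^{\rm sym}$ when its first argument is $z$ and the other coordinates undergo the coordinatewise part of the second move.

Condition on the set $I$ of fully resampled coordinates and on the outcomes outside $I$. What remains is a symmetric function, bounded by $B$, of $|I|+1$ independent uniform variables. Its centered conditional expectations given the single variables are orthogonal and have equal norms. Each therefore has variance at most $B^2/(|I|+1)$. Since $|I|$ is binomial with parameters $R-1$ and $\beta$, convexity of the variance gives
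$$\operatorname{Var}\phi\le B^2\,\mathbb E\frac1{|I|+1}\le\frac{B^2}{\beta R}\le\frac{B^2\delta}\beta.$$
For each position $x_1$, the function $w=\phi(\cdot,x_1)-\mathbb E\phi$ thus satisfies the hypotheses of Lemma 3.

The deviation of $F_2$ from its mean over the first coordinate is $(1-\beta)(Pw)(a_1)$ if $x_1$ is active. Otherwise it is $(1-\beta)\mathbb Ew=(1-\beta)\mathbb EPw$. In both cases its fourth moment over $a_1$ is at most $\xi\delta$. The same holds for every coordinate. Writing $\partial_jF(a,x)=\frac12\big(F(a,x+\mathbf e_j)-F(a,x-\mathbf e_j)\big)$, we conclude that
$$\sum_j\mathbb E(\partial_jF_2)^4\le R\xi\delta\le L^{-6}.\tag{9}$$

**Step 4: linearization.** Let $\mathcal S$ be the averaging operator of the first move. Put $t=\lceil L^{3/2}\rceil$ and $F_3=\mathcal S^tF_2$. Since $\mathcal S$ averages translations, (7) and (9) give
$$\|\Delta F_3\|_k\le(3+o(1))\gamma/L,\qquad\mathbb E\max_j(\partial_jF_3)^2\le L^{-3}.\tag{10}$$

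Index the characters $x\mapsto e^{\mathrm i\varphi^Tx}$ of $\mathbb Z_L^R$ by $\varphi\in(-\pi,\pi]^R$, with each $\varphi_j$ a multiple of $2\pi/L$. The corresponding eigenvalue of $\mathcal S$ is
$$\nu_\varphi=\prod_j\cos^2(\varphi_j/2)\in\big[0,e^{-\|\varphi\|^2/4}\big].$$
Parseval's identity and $(1-\nu^t)^2\le t(1-\nu)$ give $\|F_3-F_2\|_2^2\le\frac t2\|\Delta F_2\|_2^2=o(1)$. For $\varphi\neq0$ we have $1-\nu_\varphi\ge\sin^2(\pi/L)$. With (7) and (8), this yields
$$\|\Delta F_3\|_2\ge\sqrt2\sin(\pi/L)\,(\mathbb E_a\operatorname{Var}_xF_3)^{1/2}\ge(0.99\pi-o(1))/L.$$

Let $D=\sum_j\zeta_j\partial_jF_3$. On the character $\varphi$, the difference between $\Delta$ and $\sum_j\zeta_j\partial_j$ is multiplication by
$$e^{\mathrm i\varphi^T\zeta}-1-\mathrm i\sum_j\zeta_j\sin\varphi_j.$$
Its $L_2$ norm over $\zeta$ is at most $\frac12\|(\varphi^T\zeta)^2\|_2+\big(\frac12\sum_j(\varphi_j-\sin\varphi_j)^2\big)^{1/2}\le\|\varphi\|^2$. Since $se^{-ts/4}\le2/t$ for $s\ge0$, we obtain
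$$\|\Delta F_3-D\|_2\le2/t=o(1/L),\qquad\|D\|_2\ge(0.99\pi-o(1))/L.\tag{11}$$

**Step 5: the increments have Gaussian moments.** For fixed $(a,x)$, put $\sigma^2=\mathbb E_\zeta D^2$ and $Z=D/\sigma$, with $Z=0$ if $\sigma=0$. When $\sigma>0$, the variable $Z$ is a sum of independent signs with coefficients $c_i$ satisfying $\sum_ic_i^2=1$. Its even moments are at most those of a standard Gaussian. Keeping only the terms in which each index occurs exactly twice gives
$$\mathbb E_\zeta Z^k\ge\gamma^k\Big(1-\binom{k/2}2\sum_ic_i^4\Big).$$
As $\sum_ic_i^4\le\max_j(\partial_jF_3)^2/\sigma^2$, the second bound in (10) implies
$$\mathbb E[D\sigma Z^{k-1}]=\mathbb E[\sigma^2Z^k]\ge\gamma^k\big(\|D\|_2^2-k^2L^{-3}\big).$$
On the other hand, apply Hölder's inequality in $\zeta$ and then the Cauchy–Schwarz inequality in $(a,x)$. This gives
$$\mathbb E[\Delta F_3\,\sigma Z^{k-1}]\le\gamma^{k-1}\|D\|_2\|\Delta F_3\|_k.$$
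By (11), the left sides of the last two displays differ by at most $(2/t)\sqrt{(2k-3)!!}\,\|D\|_2$. Dividing by $\gamma^{k-1}\|D\|_2$, we find
$$\|\Delta F_3\|_k\ge(0.99\pi-o(1))\gamma/L.$$
Since $0.99\pi>3$, this contradicts (10) for large $L$. This proves (6).

*The hypergraph.* The graph $\Gamma$ has $(L|V_0|)^R$ vertices, and its rational weights can be computed in polynomial time. Choose an integer $T$ of polynomial size with $W\ge(20k)^{k/2}$, and output $G_T$. Its degrees are equal because $\mu$ is uniform.

Apply Lemma 1 (ii) with $\epsilon=1/20$. In the YES case $\lambda_1(G_T)/C_T\le2.85^k$, and in the NO case $\lambda_1(G_T)/C_T\ge(0.73\gamma)^k$. The ratio exceeds $(\gamma/4)^k=4^{-k}(k-1)!!$, which is greater than $1$ for $k\ge44$. □

**Remark 2** The value of $f$ at any unit vector is an upper bound for $\lambda_1(G)$, so Theorem 5 also applies to finding an approximate Fiedler vector. On the scale of $k$th roots, the hardness factor is $\gamma/4\ge\sqrt k/(4\sqrt e)$, while Theorem 1 gives the ratio $\sqrt{k-1}$.

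## 6 Conclusion

Every local minimizer of the compact Laplacian tensor problem is within $(k-1)^{k/2}$ of the algebraic connectivity, and this constant is sharp. The Householder gradient iteration with a small fixed step achieves it from almost every initial point. Algorithm 1 achieves it up to $(1+\epsilon)^k$, with a certificate, in polynomially many iterations. Lasserre relaxations of fixed order improve the ratio to $(k-1)!!$ and no further. Under the Small-Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$, no polynomial-time algorithm improves on local minimizers by more than an absolute constant in the $k$th root.

We have not determined the exact polynomial-time threshold. In particular, Theorem 5 says nothing for $k<44$, and we do not know how to remove its hypothesis.
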